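# Closing the Evaluation–Deployment Gap: Doubly Logarithmic Sample Complexity and a Phase Transition for Black-Box Trigger Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can defeat black-box safety evaluation by misbehaving only on inputs that are far more likely in deployment than in testing. Replaying real deployment inputs removes this gap, but finding a trigger of deployment probability $\delta$ then takes about $1/\delta$ real inputs. We show that doubly exponentially fewer can suffice, with no restriction on the trigger. The deployment distribution is an unknown Markov random field on a known bounded-degree graph. We assume that its conditional probabilities are bounded below and that it satisfies a log-Sobolev inequality. No bound depends on the input dimension.

(1) **Transfer inequality.** From $n$ real inputs we build a test generator whose outputs have exactly the deployment law as their marginal. It satisfies a reverse hypercontractive inequality with exponents $1-O(1/n)$ and $e^{-\Omega(n)}$.

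(2) **Trigger detection.** $\Theta(\log\log(1/\delta))$ real inputs are necessary and sufficient. Beyond this threshold, the optimal number of queries is $\delta^{-1-\Theta(1/n)}$, up to constant factors.

(3) **Risk estimation.** Relative error $\tau$ for risks of at least $\delta$ takes $\Theta(\log(1/\delta)/\tau^2)$ real inputs and $\Theta(1/(\delta\tau^2))$ queries.

(4) **Phase transition.** For Ising deployments these rates hold throughout the tree uniqueness regime. Past the uniqueness threshold, the sample complexities jump to $\Theta(1/\delta)$ and $\Theta(1/(\delta\tau^2))$, so replay is optimal.

## 1 Introduction

### 1.1 Motivation and Context

Srivastava [1] models the failure of safety evaluation by *latent context conditioning*. A model behaves safely outside a trigger set $S$. This set has mass at most $\varepsilon$ under the evaluation distribution and at least $\delta$ under the deployment distribution. A passive evaluator with $m\ll1/\varepsilon$ queries learns almost nothing, however large $\delta$ is. The black-box evaluators of [1] have no access to deployment, and that paper asks whether latent context conditioning can be provably prevented.

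It proposes training and architecture as possible routes. We take a third route: leave the model arbitrary and give the evaluator a few real deployment inputs.

**Two standard uses of such inputs.**

- **Replay.** Run the model on the real inputs. The model cannot recognize the test, but $n$ inputs rarely expose a failure of probability much below $1/n$.
- **Learn a simulator.** A fitted distribution supplies unlimited tests. Accuracy in total variation, however, requires a sample size that grows with the dimension. A model that knows the true distribution may exploit any systematic error in the fit.

**The core question.** How many real inputs are needed to force $\varepsilon\approx\delta$ for any given trigger? We determine the answer for a standard class of high-dimensional dependent distributions. It is far too small either to observe the trigger or to learn the distribution.

### 1.2 Main Contributions

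1. **Transfer inequality (Theorem 4.1).** We construct a random distribution $\hat P$ from $n$ samples of the deployment law $P$. It satisfies $\mathbb E\hat P=P$ and, for every $f\ge0$,
$$\big(\mathbb E(\hat Pf)^q\big)^{1/q}\ge(Pf^p)^{1/p},\qquad p=1-O(1/n),\quad q=e^{-\Omega(n)}.$$

2. **Trigger detection (Theorems 5.1 and 5.2).** Once $n\ge C\log\log(1/\delta)$, a trigger of deployment mass $\delta$ has evaluation mass $\Omega(\delta^{1+C/n})$ with probability $0.9$. The sample threshold and the excess exponent $1/n$ are both of optimal order, even among adaptive evaluators.

3. **Risk estimation (Theorems 6.1 and 6.2).** The same generator is simultaneously optimal in real inputs and in queries.

4. **Phase transition (Theorem 7.1).** For Ising models of degree $\Delta$ and interaction strength $\beta$, the cost of detection jumps from $\log\log(1/\delta)$ to $1/\delta$ at $(\Delta-1)\tanh\beta=1$.

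5. **Scope (Propositions 8.1 and 8.2).** Detection extends to mixtures and tolerates any fixed contamination rate below one. If the graph is unknown, it costs $\Omega(1/\delta)$ real inputs at every nonzero interaction strength.

### 1.3 Related Work

**Safety evaluation.** Lower bounds appear in [1], and Kaur [2] studies what a test with no observed failures can establish. Williams et al. [3] and Ivanov and Africa [4] find empirically that simulating or replaying real usage makes evaluations harder to recognize. We ask how far such data can provably be stretched.

**Learning and sample amplification.** Learning a bounded-degree Ising model in total variation takes a number of samples linear in the dimension $d$ [5]. Sample amplification [6] asks for an enlarged dataset that is *jointly* close to independent samples. It needs order $\sqrt d$ samples even for product distributions. Our tests are correct only marginally, which suffices when the model is reset between queries. Risteski and Vuong [7] prove a computational transition for learning to sample from Ising models. Our transition is statistical and concerns a different task.

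**Resampling.** Our basic move copies a symbol from a data point with a matching neighborhood. This idea comes from texture synthesis [8, 9]. Product-form estimators [10] recombine independent coordinates, and conditional knockoffs [11] use conditional independence to resample graphical models exactly. Our parallel update schedule is a variant of the Luby–Glauber schedule [12]. To our knowledge, these works give no dimension-free guarantee for arbitrary rare events under a dependent field.

**Functional inequalities.** Reverse hypercontractivity is due to Borell [13]. Mossel, Oleszkiewicz and Sen [14] derive it for Markov semigroups from log-Sobolev inequalities, and the method of differentiating in the exponent is Gross's [15]. Those results use the true transition probabilities. Here they are estimated from batches whose size does not grow with $d$, so a positive fraction of the estimates are badly wrong.

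**Spin systems.** Section 7 uses two external results: entropy factorization under spectral independence [16, 17] and phase coexistence on tree-like expanders [18]. Using phases as bits follows Sly [19].

## 2 Formal Framework

### 2.1 Notation

Inputs lie in $\mathcal X=A^V$, where $A$ is a finite alphabet and $V$ is the vertex set of a graph $G$. Put $d=|V|$ and let $\partial v$ be the set of neighbors of $v$. The point $x^{v\leftarrow a}$ is $x$ with coordinate $v$ set to $a$.

Write $P$ for the deployment distribution and $Pg$ for the mean of $g$ under it. For $g,u\ge0$ and $p>0$, set
$$\|g\|_p=(Pg^p)^{1/p},\qquad \operatorname{Ent}(u)=P(u\log u)-Pu\log Pu.$$
Let $\pi_v(\cdot\mid x)$ be the conditional law of coordinate $v$ given the others. Let $\mathcal E_v(\varphi)=P\operatorname{Var}_{\pi_v}(\varphi)$ be the mean conditional variance.

The *$W$-fiber* of $x$ consists of the points that agree with $x$ outside $W$. We write $\operatorname{osc}_W\varphi(x)$ for the maximum minus the minimum of $\varphi$ on that fiber. Throughout, $0<\delta\le1/100$ and $0<\tau\le1/4$.

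### 2.2 Models and Evaluation Goals

A model is described by its trigger set $S\subseteq\mathcal X$, or by its loss $\ell:\mathcal X\to[0,1]$ with deployment risk $R=P\ell$. A query at $x$ returns $\mathbf 1_S(x)$ or $\ell(x)$, respectively. The model may depend arbitrarily on $P$ and on the evaluator's algorithm. It does not depend on the evaluator's samples or random bits.

**Definition 2.1 (Evaluators).** An *$(n,m)$-evaluator* for a class $\mathcal P$ of pairs $(G,P)$ receives $G$ and $n$ independent samples from $P$. It then makes at most $m$ adaptive queries.

- It *detects at level $\delta$* if, whenever $P(S)\ge\delta$, it queries a point of $S$ with probability at least $2/3$.
- It *estimates at level $(\delta,\tau)$* if, for every $\ell$, its output satisfies $|\hat R-R|\le\tau\max(R,\delta)$ with probability at least $2/3$.

Let $n_{\rm det}(\delta)$ and $n_{\rm est}(\delta,\tau)$ be the least $n$ for which some finite $m$ works over the whole class. Our classes contain all dimensions, so $m$ cannot depend on $d$.

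**Remark 2.2 (Null path).** The *null path* of a detector is the list of queries it makes when every answer is $0$. This list depends only on the detector's input and random bits. The detector hits $S$ exactly when its null path meets $S$.

### 2.3 Deployment Classes

**Definition 2.3 (Regular deployment).** The pair $(G,P)$ is *$(\Delta,\lambda,\Lambda)$-regular* if:

1. $G$ has maximum degree at most $\Delta$, and $\pi_v(\cdot\mid x)$ depends only on $x_{\partial v}$.
2. $P$ has full support and $\pi_v(a\mid x)\ge\lambda$ for all $v,a,x$.
3. $\operatorname{Ent}(u)\le\Lambda\sum_v\mathcal E_v(\sqrt u)$ for all $u\ge0$.

Condition 2 gives $|A|\le1/\lambda$. By averaging and the chain rule, it also gives
$$P(x_W=y\mid x_U)\ge\lambda^{|W|}\qquad\text{for disjoint }U,W\subseteq V.\tag{1}$$
In upper bounds, constants depend only on $(\Delta,\lambda,\Lambda)$.

Let $\mathcal I(\Delta,\beta)$ be the class of Ising models
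$$P(x)\propto\exp\Big(\sum_{uv\in E(G)}J_{uv}x_ux_v+\sum_vh_vx_v\Big),\qquad x\in\{\pm1\}^V,$$
with maximum degree at most $\Delta$, $|J_{uv}|\le\beta$ and $|h_v|\le1$. Let $\mathcal P_0$ be the class of product distributions on $\{0,1\}^d$, for all $d$, with biases in $[1/4,3/4]$ and empty graph. After relabeling the alphabet, $\mathcal P_0\subseteq\mathcal I(\Delta,\beta)$ for every $\beta\ge0$. By Lemma 7.2 below, $\mathcal P_0$ is regular with absolute constants.

## 3 Supporting Lemmas

Fix a regular deployment and a *batch* $Y^1,\dots,Y^N$ of independent samples from $P$.

**Definition 3.1 (Empirical update).** Sample $i$ *matches* $x$ at $v$ if $Y^i_{\partial v}=x_{\partial v}$. Let $\hat\pi_v(\cdot\mid x)$ be the empirical law of $Y^i_v$ over the matching samples. If there are none, let it be the point mass at $x_v$. Define the Markov kernel
$$K_vg(x)=\tfrac12g(x)+\tfrac12\sum_a\hat\pi_v(a\mid x)\,g(x^{v\leftarrow a}).$$

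Kernels at nonadjacent vertices commute. For an independent set $W$, write $K_W=\prod_{v\in W}K_v$.

For $0<p<1$ and nonzero $g\ge0$, define the normalized influence
$$\operatorname{Inf}_v(g)=\frac{\mathcal E_v(g^{p/2})}{Pg^p}\in[0,1].$$
We suppress its dependence on $p$. No constant below depends on $p$.

**Lemma 3.2 (Local comparison).**

(a) *For every $\varphi$, we have $P(\operatorname{osc}_v\varphi)^2\le\lambda^{-2}\mathcal E_v(\varphi)$.*

(b) *For every batch, every vertex $v$ and every independent set $W$ with $|W|\le b$,*
$$\operatorname{Inf}_v(K_Wg)\le C(b,\lambda)\Big(\operatorname{Inf}_v(g)+\sum_{w\in W}\operatorname{Inf}_w(g)\Big).$$

*Proof.* (a) On a fiber, the variance is the sum over unordered pairs $\{a,a'\}$ of $\pi_v(a)\pi_v(a')(\varphi(a)-\varphi(a'))^2$. Keep only the pair attaining the oscillation.

(b) Two points of a $W$-fiber are joined by a path that changes each coordinate at most once. By (1), the maximum of a nonnegative function on the fiber is at most $\lambda^{-b}$ times its conditional mean. Cauchy–Schwarz and part (a) therefore give
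$$P(\operatorname{osc}_W\varphi)^2\le b\lambda^{-b-2}\sum_{w\in W}\mathcal E_w(\varphi).$$

Take $\varphi=g^{p/2}$ and $\varphi'=(K_Wg)^{p/2}$. Since $K_W$ averages within $W$-fibers, $|\varphi'-\varphi|\le\operatorname{osc}_W\varphi$. Hence
$$\mathcal E_v(\varphi')\le2\mathcal E_v(\varphi)+2P(\operatorname{osc}_W\varphi)^2.$$
Finally, $K_Wg\ge2^{-b}g$, so $P(K_Wg)^p\ge2^{-b}Pg^p$. Dividing proves the claim. ∎

Averaging raises an $L^p$ norm when $p<1$, while estimation error can lower it. The next lemma shows that both effects scale with the same influence. This is why no union bound over vertices will be needed.

**Lemma 3.3 (One update).** *Let $C_1=2^{13}\lambda^{-\Delta-6}$ and $N\ge C_1/(1-p)$. Let $\mathcal G$ be generated by the batch's coordinates outside $\{v\}\cup\partial v$, together with any randomness independent of the batch. If $g\ge0$ is nonzero and $\mathcal G$-measurable, then*
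$$\mathbb E[P(K_vg)\mid\mathcal G]=Pg,\tag{2}$$
$$\mathbb E\big[\log\|K_vg\|_p\mid\mathcal G\big]\ge\log\|g\|_p+\frac{1-p}{16p}\operatorname{Inf}_v(g).\tag{3}$$

*Proof.* Condition on $\mathcal G$ throughout. Put $u=g^p$ and $r=P(K_vg)^p/Pu$. Since $K_vg\ge g/2$, we have $r\ge1/2$.

**Step 1: Matches.** Fix $x$ and let $M$ be the number of matches. The samples remain independent, and by (1) each matches with probability at least $\lambda^\Delta$. Comparison with a binomial variable gives
$$\mathbb E\frac1{M+1}\le\frac1{N\lambda^\Delta}.$$
In particular, $h(x):=\Pr(M=0)\le1/2$.

Given all the samples' values on $\partial v$, the symbols $Y_v^i$ of the matching samples are independent with law $\pi_v(\cdot\mid x)$. Thus
$$\mathbb E\hat\pi_v(a\mid x)=(1-h(x))\pi_v(a\mid x)+h(x)\mathbf 1\{a=x_v\}.\tag{4}$$
Since $h$ depends only on $x_{\partial v}$, the mean kernel preserves $\pi_v$ on each $v$-fiber. This proves (2).

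Let $e(x)=\|\hat\pi_v(\cdot\mid x)-\pi_v(\cdot\mid x)\|_{\ell^1}$. For $M\ge1$, Cauchy–Schwarz gives $\mathbb E[e(x)^2\mid M]\le|A|/M$. Also $e(x)\le2$ always. Therefore
$$\mathbb Ee(x)^2\le\frac4\lambda\,\mathbb E\frac1{M+1}\le\frac4{N\lambda^{\Delta+1}}.\tag{5}$$

**Step 2: The mean of $r$.** For a nonzero variable $U\ge0$ on a finite probability space, Hölder's inequality says that $s\mapsto\log\|U\|_{1/s}$ is convex. Comparing $s=p,1,2$ gives
$$\|U\|_{1/p}\ge\mathbb EU\left(\frac{\mathbb EU}{(\mathbb E\sqrt U)^2}\right)^{1-p}\ge\mathbb EU+(1-p)\operatorname{Var}\sqrt U.$$
The last step uses $y^{1-p}\ge1+(1-p)\log y\ge1+(1-p)(1-1/y)$. The resulting bound also holds for $U=0$.

Apply it to $u$ under $K_v(x,\cdot)$. This law puts mass at least $1/2$ on $x$ and at least $\hat\pi_v(a\mid x)/2$ on $x^{v\leftarrow a}$. Hence
$$(K_vg)^p(x)\ge K_vu(x)+\frac{1-p}4\sum_a\hat\pi_v(a\mid x)\Big(\sqrt{u(x)}-\sqrt{u(x^{v\leftarrow a})}\Big)^2.$$
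With $\pi_v$ in place of $\hat\pi_v$, the sum has $P$-mean $2\mathcal E_v(\sqrt u)$. By (2), (4) and $h\le1/2$,
$$\mathbb Er\ge1+\frac{1-p}4\operatorname{Inf}_v(g).\tag{6}$$

**Step 3: The variance of $r$.** Let $\bar K_v$ be $K_v$ with $\hat\pi_v$ replaced by $\pi_v$. We claim that, pointwise,
$$|(K_vg)^p-(\bar K_vg)^p|\le\frac4\lambda\,e\cdot\operatorname{osc}_vu.\tag{7}$$

Let $g_-$ and $g_+$ be the extreme values of $g$ on the fiber. We may assume $g_+>0$. Both terms on the left lie in $[g_-^p,g_+^p]$, which proves (7) when $e\ge\lambda/2$.

When $e<\lambda/2$, both $K_vg$ and $\bar K_vg$ are at least $\lambda g_+/4$, and they differ by at most $e(g_+-g_-)$. The mean value theorem bounds the left side of (7) by
$$\frac4\lambda\,e\,p\,g_+^{p-1}(g_+-g_-)\le\frac4\lambda\,e\,(g_+^p-g_-^p).$$
The last inequality is concavity of $y^p$. This proves (7).

Since $Pg_+^p\le Pu/\lambda$, Cauchy–Schwarz and Lemma 3.2(a) give
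$$P\operatorname{osc}_vu\le2P\big(g_+^{p/2}\operatorname{osc}_v\sqrt u\big)\le2\lambda^{-3/2}\,Pu\,\sqrt{\operatorname{Inf}_v(g)}.$$
The quantity $P(\bar K_vg)^p$ is fixed by the conditioning. Minkowski's inequality, (5) and (7) now yield
$$\operatorname{Var}r\le\frac{256\lambda^{-\Delta-6}}N\operatorname{Inf}_v(g)\le\frac{1-p}{32}\operatorname{Inf}_v(g).\tag{8}$$

**Step 4: Combine.** The second derivative of $\log$ is at least $-4$ on $[1/2,\infty)$. Hence $\mathbb E\log r\ge\log\mathbb Er-2\operatorname{Var}r$. Using (6), (8) and $\log(1+y)\ge y/2$ on $[0,1]$, we get
$$\mathbb E\log r\ge\frac{1-p}{16}\operatorname{Inf}_v(g).$$
Dividing by $p$ proves (3). ∎

We next use one batch for many vertices. Draw independent uniform variables $t_v,s_v\in[0,1]$ for all $v$, and set
$$I=\{v:\ t_v<t_w\text{ whenever }1\le\operatorname{dist}(v,w)\le2\},\qquad I_\alpha=\{v\in I:s_v\le\alpha\}.$$
Distinct vertices of $I$ have disjoint closed neighborhoods. A *round* is the random kernel $K=K_{I_{1/2}}$.

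**Lemma 3.4 (One round).** *There is $c_1>0$ with the following property. Let $N\ge C_1/(1-p)$, and define $p'$ by*
$$\frac{p'}{1-p'}=e^{-c_1}\frac p{1-p}.$$
*Then every fixed nonzero $g\ge0$ satisfies*
$$\mathbb EP(Kg)=Pg\qquad\text{and}\qquad\mathbb E\log\|Kg\|_{p'}\ge\log\|g\|_p.$$

*Proof.* Condition on all the $t_w$ and $s_w$. If $v\in I$ and $W\subseteq I\setminus\{v\}$, then $K_Wg$ uses only batch coordinates outside $\{v\}\cup\partial v$. So Lemma 3.3 applies to $K_Wg$. Applying (2) one vertex at a time gives the first claim.

For the second, let $0\le\alpha\le1/2$ and $0<\rho\le p$. Compute influences with exponent $\rho$, and define
$$\Phi(\alpha,\rho)=\mathbb E\log\|K_{I_\alpha}g\|_\rho,\qquad\Gamma_v=\mathbb E\big[\mathbf 1_{v\in I}\operatorname{Inf}_v(K_{I_\alpha\setminus\{v\}}g)\big],\qquad\Gamma=\sum_v\Gamma_v.$$
The function $\Phi$ is a finite sum, polynomial in $\alpha$ and smooth in $\rho$.

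**Step 1: Derivative in $\alpha$.** The indicators $\mathbf 1\{s_v\le\alpha\}$ are independent Bernoulli variables with mean $\alpha$. Since $N\ge C_1/(1-\rho)$, differentiation and (3) give
$$\partial_\alpha\Phi=\sum_v\mathbb E\left[\mathbf 1_{v\in I}\log\frac{\|K_vK_{I_\alpha\setminus\{v\}}g\|_\rho}{\|K_{I_\alpha\setminus\{v\}}g\|_\rho}\right]\ge\frac{1-\rho}{16\rho}\Gamma.\tag{9}$$

**Step 2: $\Gamma$ controls all influences.** Fix $v$. Let $B$ be the ball of radius $4$ around $v$, whose size is at most some $b=b(\Delta)$. Put $g'=K_{I_\alpha\setminus B}g$. Lemma 3.2(b), with $W=I_\alpha\cap B$, gives
$$\operatorname{Inf}_v(K_{I_\alpha}g)\le C\Big(\operatorname{Inf}_v(g')+\sum_{w\in B}\mathbf 1_{w\in I}\operatorname{Inf}_w(g')\Big).$$

The event $\{v\in I\}$ depends only on the $t_w$ within distance $2$ of $v$, and $g'$ depends on none of these. The event has probability at least $1/(1+\Delta^2)$. Therefore
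$$\mathbb E\operatorname{Inf}_v(g')\le(1+\Delta^2)\,\mathbb E[\mathbf 1_{v\in I}\operatorname{Inf}_v(g')].$$

Next, the event $\{s_w>\alpha\text{ for all }w\in B\}$ has probability at least $2^{-b}$ and is independent of $(I,g')$. On this event, $g'=K_{I_\alpha\setminus\{w\}}g$ for every $w\in B$. Thus
$$\mathbb E[\mathbf 1_{w\in I}\operatorname{Inf}_w(g')]\le2^b\,\Gamma_w\qquad(w\in B).$$

Each $w$ lies in at most $b$ of these balls. Summing over $v$ gives
$$\sum_v\mathbb E\operatorname{Inf}_v(K_{I_\alpha}g)\le C_2\Gamma,\qquad C_2=C_2(\Delta,\lambda).\tag{10}$$

**Step 3: Derivative in $\rho$.** Put $u=(K_{I_\alpha}g)^\rho$. The log-Sobolev inequality and (10) give
$$\partial_\rho\Phi=\frac1{\rho^2}\,\mathbb E\frac{\operatorname{Ent}(u)}{Pu}\le\frac{\Lambda C_2}{\rho^2}\Gamma.\tag{11}$$

**Step 4: Integrate.** Take $c_1=1/(32\Lambda C_2)$. Let $\rho(\alpha)$ solve
$$\dot\rho=-2c_1\rho(1-\rho),\qquad\rho(0)=p.$$
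Then $\rho(1/2)=p'$. By (9) and (11), $\Phi(\alpha,\rho(\alpha))$ is nondecreasing. Comparing its values at $0$ and $1/2$ proves the lemma. ∎

## 4 The Transfer Inequality

**Intuition.** Start from one real input and pass it through many rounds, each with a fresh batch. Later rounds overwrite the errors of earlier ones, so only the last few need large batches. The total sample size can then be linear in the number of rounds, while the exponent in Lemma 3.4 falls geometrically.

**Construction.** For a small constant $a>0$, set
$$T=\lfloor an\rfloor,\qquad\omega_j=an\,e^{-c_1j},\qquad p_j=\frac{\omega_j}{1+\omega_j},\qquad N_j=\lceil C_1(1+\omega_{j-1})\rceil.$$
Choose $a$ so that, for all $n\ge2$,
$$1+\sum_{j=1}^TN_j\le1+(C_1+1)an+\frac{C_1an}{1-e^{-c_1}}\le n.$$

Reserve one sample $Y^0$. Build independent rounds $K^{(1)},\dots,K^{(T)}$ from disjoint batches of sizes $N_1,\dots,N_T$. To generate a test input, start at $Y^0$ and take one step of each kernel in the order $K^{(T)},\dots,K^{(1)}$.

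Let $\hat P$ be the law of the result, given $Y^0$ and the kernels. Each draw from $\hat P$ takes $O(nd)$ operations and uses no new data.

**Theorem 4.1 (Transfer inequality).** *Put $\kappa=1/(an)$ and $q=e^{-c_1an/2}$. There is a constant $n_0$ such that, for $n\ge n_0$ and every regular deployment in every dimension:*

(a) *$\mathbb E\hat P=P$.*

(b) *For every $f\ge0$ and every $s\ge q$,*
$$\big(\mathbb E(\hat Pf)^s\big)^{1/s}\ge\|f\|_{1/(1+\kappa)}.$$

*Proof.* Choose $n_0\ge3$ so that $\kappa\le1$ and $p_T\le q\le1/2$ for all $n\ge n_0$. We may assume $f\ne0$. Set $g_0=f$ and $g_j=K^{(j)}g_{j-1}$, so that $\hat Pf=g_T(Y^0)$.

Round $j$ is independent of $g_{j-1}$, and $N_j\ge C_1/(1-p_{j-1})$. Applying Lemma 3.4 conditionally for each $j$ gives
$$\mathbb EPg_T=Pf,\qquad\mathbb E\log\|g_T\|_{p_T}\ge\log\|f\|_{p_0}.$$
Since $Y^0\sim P$ is independent of $g_T$, the first identity is (a). By Jensen's inequality,
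$$\mathbb E(\hat Pf)^{p_T}=\mathbb E\|g_T\|_{p_T}^{p_T}\ge\|f\|_{p_0}^{p_T}.$$
As $p_0=1/(1+\kappa)$, monotonicity of norms gives (b). ∎

**Remark 4.2 (The generator does not learn $P$).** Let $P$ be uniform on $\{0,1\}^d$, with $n$ fixed and $d\to\infty$. All samples agree on about $2^{1-n}d$ coordinates, and $\hat P$ never changes those coordinates. So $\mathrm{TV}(\hat P,P)\to1$ in probability. The model cannot exploit this error because it does not know the samples.

## 5 Trigger Detection

### 5.1 Upper Bound

**Theorem 5.1 (Trigger separation is bounded).** *There is a constant $C$ such that, if $n\ge C\log\log(1/\delta)$, then for every regular deployment and every $S$ with $P(S)\ge\delta$,*
$$\Pr\big[\hat P(S)\ge e^{-4}\delta^{40\kappa}P(S)\big]\ge0.9.$$
*Consequently, $m=\lceil2e^4\delta^{-1-40\kappa}\rceil$ nonadaptive queries drawn from $\hat P$ hit $S$ with probability greater than $3/4$.*

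*Proof.* Let $Z=\hat P(S)/P(S)$. Theorem 4.1 gives $\mathbb EZ=1$ and $\mathbb EZ^q\ge\delta^{\kappa q}$.

The function $\psi(z)=1-q+qz-z^q$ is nonnegative on $[0,\infty)$ and decreasing on $[0,1]$. It satisfies
$$\mathbb E\psi(Z)\le1-\delta^{\kappa q}\le\kappa q\log(1/\delta).$$

Set $t=4+40\kappa\log(1/\delta)$. For large $C$, the hypothesis ensures $n\ge n_0$ and $qt\le1$. Then
$$\psi(e^{-t})\ge1-e^{-qt}-q\ge qt/2-q\ge qt/4.$$
Markov's inequality gives
$$\Pr(Z\le e^{-t})\le\frac{4\kappa\log(1/\delta)}t\le0.1.$$
Outside this event, all $m$ queries miss with probability at most $e^{-2}$. Finally, $0.1+e^{-2}<1/4$. ∎

Thus $O(\log\log(1/\delta))$ real inputs already give $m=\delta^{-1-o(1)}$. With $O(\log(1/\delta))$ real inputs, $m=O(1/\delta)$.

### 5.2 Lower Bound

**Intuition.** With too few samples, the evaluator may never see a symbol that the trigger requires. It could try inserting unseen symbols at random. However, the trigger can also require the input to have typical deployment statistics, and any appreciable amount of such insertion violates this requirement.

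**Theorem 5.2 (Optimality).** *Let $n\ge1$ and $k=\lfloor\log_2(1/(2\delta))\rfloor$. Every $(n,m)$-evaluator that detects at level $\delta$ on $\mathcal P_0$ satisfies*
$$n\ge\log_2k\qquad\text{and}\qquad m\ge\tfrac49(4\delta)^{-1-1/(6n)}.$$

*Proof.* **Step 1: A random instance.** Fix $0<\zeta<1/4$ and distinct numbers $b_0,\dots,b_n\in[1/2,1/2+\zeta]$. We let $d\to\infty$ with all other parameters fixed.

Give each coordinate an independent uniform label $\sigma_v\in\{0,\dots,n\}$, and let $P=\bigotimes_v\operatorname{Bern}(b_{\sigma_v})$. Independently draw uniform coordinates $v_1,\dots,v_k$, with replacement. Define
$$\mathcal T=\Big\{x:\ \Big|\sum_{v:\sigma_v=i}(x_v-b_i)\Big|\le d^{2/3}\text{ for all }i\Big\},$$
$$S=\mathcal T\cap\{x_{v_1}=\dots=x_{v_k}=1\}.$$
By Chebyshev's inequality, $P(S)\ge2^{-k}-o(1)\ge\delta$, uniformly over instances.

**Step 2: Typical queries reproduce empirical frequencies.** Let $B_v$ count the samples with a $1$ at coordinate $v$. Put
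$$M_{ij}=\binom njb_i^j(1-b_i)^{n-j},\qquad w_j=\frac1{n+1}\sum_iM_{ij}.$$
The $B_v$ are independent with law $(w_j)$. Given the samples and the evaluator's random bits, the labels are independent, and
$$\Pr(\sigma_v=i\mid\text{samples})=\frac{M_{ij}}{(n+1)w_j}\qquad\text{when }B_v=j.$$

For a query $x$ on the null path, let $\varphi_j=(dw_j)^{-1}\sum_{v:B_v=j}x_v$. This query is fixed by the conditioning. So Chebyshev's inequality shows that, with probability $1-o(1)$, all $m$ queries and all $i$ satisfy
$$\frac{n+1}d\sum_{v:\sigma_v=i}x_v=\sum_jM_{ij}\varphi_j+O(d^{-1/3}).$$
With probability $1-o(1)$, each label also occurs $d/(n+1)+O(d^{2/3})$ times, and each count $j$ occurs $dw_j+O(d^{2/3})$ times.

On these events, every query in $\mathcal T$ satisfies
$$\sum_jM_{ij}\varphi_j=b_i+O(d^{-1/3})\qquad(0\le i\le n).$$
Up to scaling rows and columns, $M$ is a Vandermonde matrix in the distinct numbers $b_i/(1-b_i)$. It is therefore invertible. Since $\sum_jM_{ij}\,j/n=b_i$, we conclude that $\varphi_j=j/n+o(1)$.

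**Step 3: The hidden coordinates.** Condition also on the labels and on $B_{v_1},\dots,B_{v_k}$. The $v_r$ are then independent, each uniform among the coordinates with its count. By Step 2, a query in $\mathcal T$ lies in $S$ with probability $\prod_r(B_{v_r}/n)+o(1)$.

For $0<\theta\le1$ we have $\min(1,y)\le y^\theta$. A union bound over the queries gives
$$\frac23\le\mathbb E\min\Big(1,m\prod_{r=1}^k\frac{B_{v_r}}n\Big)+o(1)\le m^\theta\Big(\sum_jw_j(j/n)^\theta\Big)^k+o(1).$$
Let $d\to\infty$ and then $\zeta\to0$. For $B\sim\operatorname{Bin}(n,1/2)$, we obtain
$$\tfrac23\le m^\theta\big(\mathbb E(B/n)^\theta\big)^k.\tag{12}$$

**Step 4: Choose $\theta$.** As $\theta\downarrow0$, (12) becomes $2/3\le(1-2^{-n})^k$. This forces $2^n\ge k$.

Next take $\theta=1/2$. The variable $W=2B/n$ lies in $[0,2]$ and has mean $1$ and variance $1/n$. Hence
$$2-2\mathbb E\sqrt W=\mathbb E\frac{(W-1)^2}{(\sqrt W+1)^2}\ge\frac1{6n}.$$
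So $\mathbb E\sqrt W\le e^{-1/(12n)}$, and (12) gives $m\ge\frac49\,2^ke^{k/(6n)}$. The claim follows from $e^k\ge2^k\ge1/(4\delta)$. ∎

## 6 Risk Estimation

**Theorem 6.1 (Relative error).** *Let $n\ge n_0$, and let $\hat R$ be the mean loss on $m$ independent draws from $\hat P$. For every regular deployment and every loss with $R>0$,*
$$\mathbb E|\hat R-R|\le2R\sqrt{\kappa\log(1/R)}+\sqrt{R/m}.$$
*In particular, $n=O(\log(1/\delta)/\tau^2)$ and $m=O(1/(\delta\tau^2))$ suffice to estimate at level $(\delta,\tau)$.*

*Proof.* Put $Z=\hat P\ell$, so $\mathbb EZ=R$. Since $\ell^p\ge\ell$ for $p\le1$, Theorem 4.1 gives $\mathbb E\sqrt Z\ge R^{(1+\kappa)/2}$. Therefore
$$\mathbb E(\sqrt Z-\sqrt R)^2\le2R(1-R^{\kappa/2})\le\kappa R\log(1/R).$$
Also $\mathbb E(\sqrt Z+\sqrt R)^2\le4R$. Cauchy–Schwarz now bounds $\mathbb E|Z-R|$ by the first term in the statement. The second term follows from $\mathbb E(\hat R-Z)^2\le R/m$.

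For the last claim, use $R\log(1/R)\le\max(R,\delta)\log(1/\delta)$ and Markov's inequality. If $R=0$, then $\hat R=0$. ∎

**Theorem 6.2 (Optimality).** *There is an absolute constant $c>0$ such that estimation at level $(\delta,\tau)$ on $\mathcal P_0$ requires*
$$n\ge c\log(1/\delta)/\tau^2\qquad\text{and}\qquad m\ge c/(\delta\tau^2).$$
*Each bound holds however large the other resource is.*

*Proof.* We have $(1+3\tau)(1-\tau)>1+\tau$. An estimator therefore distinguishes risks $r\ge\delta$ and $(1+3\tau)r$ with success probability $2/3$. By Pinsker's inequality, the two transcript laws must have relative entropy at least $2/9$.

**Samples.** Let $k=\lfloor\log_2(1/\delta)\rfloor$ and $\ell(x)=\prod_{i=1}^kx_i$ on $\{0,1\}^k$. Compare the product laws with biases $1/2$ and $b=\frac12(1+3\tau)^{1/k}$. Their risks are $2^{-k}$ and $(1+3\tau)2^{-k}$. The loss is the same in both cases, so queries add no information. The samples have relative entropy at most
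$$nk(2b-1)^2\le9n\tau^2/k.$$

**Queries.** Let $P$ be uniform on $\{0,1\}^d$. Draw the values $\ell(x)$ independently from $\operatorname{Bern}(r)$, where $r$ is $2\delta$ or $2\delta(1+3\tau)$. As $d\to\infty$, the risk tends to $r$ in probability, so the entropy requirement holds up to $o(1)$. The samples carry no information about $r$. Each new query contributes relative entropy at most
$$\frac{(6\delta\tau)^2}{2\delta(1-2\delta)}\le20\delta\tau^2.\tag{13}$$
Both bounds follow. ∎

## 7 A Phase Transition

**Theorem 7.1.** *Fix $\Delta\ge3$ and $\beta>0$. The following hold on $\mathcal I(\Delta,\beta)$, with constants depending only on $\Delta$ and $\beta$.*

(a) *If $(\Delta-1)\tanh\beta<1$, then*
$$n_{\rm det}=\Theta\big(\log\log(1/\delta)\big),\qquad n_{\rm est}=\Theta\big(\log(1/\delta)/\tau^2\big).$$

(b) *If $(\Delta-1)\tanh\beta>1$, then*
$$n_{\rm det}=\Theta(1/\delta),\qquad n_{\rm est}=\Theta\big(1/(\delta\tau^2)\big).$$

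We use two published results.

**Fact A** ([16]; [17, Theorem 1.7]). Consider a spin system on a graph of maximum degree $\Delta$. Suppose that, after any feasible fixing of any subset of the coordinates:

- every nonzero single-site marginal probability is at least $\lambda$;
- the matrix with entries $P(x_w=a'\mid x_v=a)-P(x_w=a')$ for $v\ne w$, and zero for $v=w$, has largest eigenvalue at most $\eta$.

Then $\operatorname{Ent}(u)\le C(\Delta,\lambda,\eta)\sum_vP\operatorname{Ent}_{\pi_v}(u)$ for all $u\ge0$.

**Fact B** ([18, Theorems 2.4 and 2.5, Lemma 4.1], applied to random regular graphs). Suppose $(\Delta-1)\tanh\beta>1$. There are $\Delta$-regular graphs $G_L$ on $L\to\infty$ vertices and a constant $m_*>0$ with the following property. Under the zero-field Ising model with all couplings $\beta$, the mean spin $\bar x$ satisfies $|\bar x|\to m_*$ in probability.

The next lemma is a standard consequence of Fact A. We include a recursive coupling proof, in the spirit of [20, 21], that allows couplings of both signs.

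**Lemma 7.2.** *If $(\Delta-1)\tanh\beta<1$, every member of $\mathcal I(\Delta,\beta)$ is regular, with constants depending only on $\Delta$ and $\beta$.*

*Proof.* Conditions 1 and 2 hold with $\lambda=(1+e^{2+2\Delta\beta})^{-1}$. Put $\gamma=\tanh\beta$ and $H=1/(1-(\Delta-1)\gamma)$.

We claim that, for arbitrary fields, the laws conditioned on $x_v=1$ and on $x_v=-1$ have a coupling with expected Hamming distance at most $1+\deg(v)\gamma H$.

Use induction on the number of vertices. Off $v$, the two laws are Ising models on $G-v$ whose fields differ by $2J_{vw}$ at each neighbor $w$. Change these fields one at a time. A change at $w$ leaves the conditional laws given $x_w$ unchanged. It moves the marginal at $w$ by at most
$$\sup_h\tfrac12|\tanh(h+J_{vw})-\tanh(h-J_{vw})|\le\gamma.$$
Since $w$ has degree at most $\Delta-1$ in $G-v$, induction bounds the cost of this change by $\gamma(1+(\Delta-1)\gamma H)=\gamma H$. Summing over the neighbors proves the claim.

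Fixing coordinates gives an Ising model on a subgraph. So the matrices in Fact A have absolute row sums at most $2(1+\Delta\gamma H)$, and Fact A applies. Finally, on a fiber where $u$ is not identically zero,
$$\operatorname{Ent}_{\pi_v}(u)\le\frac{\operatorname{Var}_{\pi_v}u}{\pi_vu}\le\frac{4\max u}{\pi_vu}\operatorname{Var}_{\pi_v}\sqrt u\le\frac4\lambda\operatorname{Var}_{\pi_v}\sqrt u.$$
This gives condition 3. ∎

*Proof of Theorem 7.1.* Part (a) follows from Lemma 7.2 and the theorems of Sections 5 and 6. Replay gives the upper bounds in (b), so it remains to prove the lower bounds.

**Step 1: Phases act as coins.** Let $\mu_L^\pm$ be the model of Fact B conditioned on $\pm\bar x>0$. Adding a uniform field $h/L$ multiplies the unnormalized density by $e^{h\bar x}$. This factor is bounded, and it converges in probability to $e^{\pm hm_*}$ under $\mu_L^\pm$.

Given $r\in(0,1)$, choose $h$ with $e^{2hm_*}=r/(1-r)$. By spin-flip symmetry, the resulting model is within $o(1)$ in total variation of
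$$r\mu_L^++(1-r)\mu_L^-.$$
It belongs to $\mathcal I(\Delta,\beta)$ for large $L$. Call it a *block of bias $r$*. With the numbers of blocks and samples fixed, we may replace blocks by these mixtures at a cost of $o(1)$ in every probability.

**Step 2: Detection.** Take $D\ge3$ disjoint blocks and a uniform index $j$. Give block $j$ bias $2\delta$ and every other block bias $D^{-2}$. Let $S$ be the event that block $j$ is the only one with positive mean spin. Then
$$P(S)\ge2\delta(1-1/D)-o(1)\ge\delta.$$

With probability at least $1-2n\delta-n/D$, every block of every sample is negative. Given this event, the samples are independent of $j$, which remains uniform. A query lies in $S$ for at most one value of $j$. By Remark 2.2,
$$\tfrac23\le2n\delta+(n+m)/D+o(1).$$
Letting $L\to\infty$ and then $D\to\infty$ gives $n\ge1/(3\delta)$.

**Step 3: Estimation.** Use one block, the loss $\ell=\mathbf 1\{\bar x>0\}$, and bias $2\delta$ or $2\delta(1+3\tau)$. The risk tends to the bias. The loss is the same in both cases, and a mixture sample carries exactly the information of one coin flip. By (13) and Pinsker's inequality, $n=\Omega(1/(\delta\tau^2))$. ∎

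## 8 Extensions

### 8.1 Mixtures and Misspecification

Detection uses so few samples that the evaluator can afford to try every subset of its data.

**Proposition 8.1.** *Let $(G,P)$ be regular, and let $n,m$ be as in Theorem 5.1. Suppose the evaluator's samples come from any distribution $Q$ satisfying $Q\ge wP$ pointwise, for a known $w\in(0,1]$. Then $\lceil4n/w\rceil$ samples and $(14/w)^nm$ queries suffice to hit any $S$ with $P(S)\ge\delta$, with probability at least $2/3$.*

*Proof.* Write $Q=wP+(1-w)Q'$. By a Chernoff bound, at least $n$ samples come from the component $P$, except with probability $e^{-9n/8}<0.04$. Given the component labels, the first $n$ such samples are independent with law $P$.

Run the detector of Theorem 5.1 on every subsequence of length $n$. There are at most $(5e/w)^n\le(14/w)^n$ subsequences. The run on the subsequence just described fails with probability below $1/4$. ∎

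For fixed $w$, this still uses $O(\log\log(1/\delta))$ samples and $\delta^{-1-o(1)}$ queries. It covers two further kinds of deployment $Q$:

- **Mixtures** of regular fields on $G$ with weights at least $w$. A set of $Q$-mass $\delta$ has mass at least $\delta$ under some component.
- **Bounded perturbations** $wP\le Q\le P/w$, which may have arbitrary dependence. Here we apply the proposition at level $w\delta$.

### 8.2 Unknown Graphs

The computational separation in [1] gives deployment a trapdoor. The next result shows that a hidden pattern of weak correlations already defeats evaluators with unlimited computation.

**Proposition 8.2.** *Fix any $\beta>0$. Consider zero-field Ising models with coupling $\beta$ on a perfect matching that is not revealed to the evaluator. Every $(n,m)$-evaluator that detects at level $\delta$ has $n\ge1/(12\delta)$.*

*Proof.* **Step 1: A random instance.** Write inputs as $(x,x')\in\{\pm1\}^D\times\{\pm1\}^D$, and let $D\to\infty$. Match $x_i$ to $x'_{\sigma(i)}$ for a uniform permutation $\sigma$. Put $\gamma=\tanh\beta$, take $k$ as in Theorem 5.2, and draw independent uniform $v_1,\dots,v_k\in[D]$. Set
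$$\mathcal T=\Big\{\Big|\sum_ix_i\Big|\le D^{2/3},\quad\sum_ix_ix'_{\sigma(i)}\ge\gamma D-D^{2/3}\Big\},$$
$$S=\mathcal T\cap\{x_{v_1}=\dots=x_{v_k}=1\}.$$
Then $P(S)\ge2^{-k}-o(1)\ge\delta$.

**Step 2: Average over equal columns.** Let $y_i,y'_i\in\{\pm1\}^n$ list the sample values of the left and right coordinates $i$. For a query $(x,x')$ on the null path, let $\varphi(y)$ be the mean of $x_i$ over $\{i:y_i=y\}$, or zero if this set is empty. Define $\varphi'$ in the same way on the right.

The posterior of $\sigma$ is invariant under permutations of either side that preserve columns. For vectors $a,b\in[-1,1]^s$ and a uniform permutation $\rho$, the variance of $\sum_ia_ib_{\rho(i)}$ is at most $2s$. Randomizing within column classes, first on the left and then on the right, therefore shows that
$$\sum_ix_ix'_{\sigma(i)}=\sum_i\varphi(y_i)\varphi'(y'_{\sigma(i)})+O(D^{2/3})$$
for all $m$ queries, with probability $1-o(1)$.

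The pairs $(y_i,y'_{\sigma(i)})$ are independent pairs of $\gamma$-correlated uniform strings. By the law of large numbers, with probability $1-o(1)$ every query in $\mathcal T$ has Fourier coefficients satisfying
$$\hat\varphi(\emptyset)=o(1),\qquad\sum_{U\subseteq[n]}\gamma^{|U|}\hat\varphi(U)\hat\varphi'(U)\ge\gamma-o(1).$$

**Step 3: Typical queries are nearly replays.** Put $W=\sum_j\hat\varphi(\{j\})^2$. Since $|\varphi|,|\varphi'|\le1$, Cauchy–Schwarz and Parseval's identity give
$$\gamma^2W+\gamma^4(1-W)\ge\gamma^2-o(1).$$
Hence $W\to1$. Every limit point of $\varphi$ is thus a linear function $\sum_ja_jy_j$ with $\sum_j|a_j|\le1=\sum_ja_j^2$. Such a function is a signed coordinate. By compactness, $x$ differs in $o(D)$ places from the left half of some sample or from its negation.

The $v_r$ are independent of $\sigma$, the samples and the null path. With probability $1-o(1)$, they avoid these places for all queries in $\mathcal T$. A hit then requires some sample to be constant on $v_1,\dots,v_k$. Therefore
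$$\tfrac23\le2n\,2^{-k}+o(1)\le8n\delta+o(1),$$
which proves the claim. ∎

This obstruction requires very high dimension. When all nonzero Ising couplings are bounded away from zero, $O(\log d)$ samples recover the graph with high probability [22]. In the uniqueness regime, $O(\log d+\log\log(1/\delta))$ samples then suffice without prior knowledge of $G$.

## 9 Discussion

### 9.1 Regime Map

The table gives the optimal query budget for detection on $\mathcal I(\Delta,\beta)$, uniformly in the dimension.

| Regime | Real inputs $n$ | Queries |
|---|---|---|
| Uniqueness | below $c\log\log(1/\delta)$ | no finite budget suffices |
| Uniqueness | above $C\log\log(1/\delta)$ | $\delta^{-1-\Theta(1/n)}$, up to constants |
| Uniqueness | above $C\log(1/\delta)$ | $\Theta(1/\delta)$ |
| Non-uniqueness | below $1/(3\delta)$ | no finite budget suffices |
| Non-uniqueness | above $2/\delta$ | $\Theta(1/\delta)$, by replay |

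### 9.2 Implications

The barrier in [1] combines two difficulties: the trigger is rare, and the evaluator samples from the wrong distribution. For regular deployments their costs separate. Rarity costs about $1/\delta$ queries, while correcting the distribution costs only $\log\log(1/\delta)$ real inputs. The guarantee holds even if the model knows both the deployment law and the test-generation algorithm.

### 9.3 Limitations

1. **Deployment structure.** We do not claim that natural-language traffic is regular. Theorem 7.1(b) and Proposition 8.2 show that neither the log-Sobolev assumption nor knowledge of the graph can simply be removed.
2. **Constants.** They deteriorate rapidly with $\Delta$ and $1/\lambda$. The theorems determine rates and do not give practical sample sizes.
3. **Secrecy and resets.** The model must be independent of the samples and keep no memory between queries.
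4. **Dimension.** The upper bounds hold for every $d$. The detection lower bounds take $d$ large relative to the query budget.

### 9.4 Open Questions

1. What are the rates at the critical point $(\Delta-1)\tanh\beta=1$?
2. Does dimension-free detection remain possible when some coordinates of the field are unobserved?
3. What is the sharp constant in the query exponent $1+\Theta(1/n)$?

## 10 Conclusion

For regular deployments, $\Theta(\log\log(1/\delta))$ real inputs are what a black-box evaluator needs to find an arbitrary trigger of mass $\delta$. One reverse hypercontractive inequality yields this rate, the trade-off with queries, and optimal risk estimation. For Ising deployments, the advantage over replay holds throughout the uniqueness regime and disappears beyond it.

## References

[1] V. Srivastava. Fundamental limits of black-box safety evaluation: Information-theoretic and computational barriers from latent context conditioning. arXiv:2602.16984, 2026.

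[2] B. Kaur. What AI red-team evaluations can and cannot prove. arXiv:2607.21735, 2026.

[3] M. Williams et al. Predicting LLM safety before release by simulating deployment. arXiv:2607.07184, 2026.

[4] I. Ivanov and D. D. Africa. LURE: Live-usage replay evaluations for reducing evaluation awareness. arXiv:2605.26438, 2026.

[5] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 2020.

[6] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

[7] A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

[8] A. Efros and T. Leung. Texture synthesis by non-parametric sampling. *ICCV*, 1999.

[9] E. Levina and P. Bickel. Texture synthesis and nonparametric resampling of random fields. *Annals of Statistics*, 2006.

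[10] J. Kuntz, F. Crucinio and A. Johansen. Product-form estimators: Exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 2022.

[11] D. Huang and L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Annals of Statistics*, 2020.

[12] W. Feng, Y. Sun and Y. Yin. What can be sampled locally? *PODC*, 2017.

[13] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 1982.

[14] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 2013.

[15] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

[16] Z. Chen, K. Liu and E. Vigoda. Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. *STOC*, 2021.

[17] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič and E. Vigoda. On mixing of Markov chains: Coupling, spectral independence, and entropy factorization. *Electronic Journal of Probability*, 2022. Numbering as in arXiv:2103.07459.

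[18] A. Montanari, E. Mossel and A. Sly. The weak limit of Ising models on locally tree-like graphs. *Probability Theory and Related Fields*, 2012. Numbering as in arXiv:0912.0719.

[19] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[20] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

[21] X. Chen and X. Zhang. A near-linear time sampler for the Ising model with external field. *SODA*, 2023.

[22] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.
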